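\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A Short Proof of Exponential Capacity for Multi-Level Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural associative memory can hold exponentially many patterns if they lie in a common subspace. Salavati and Karbasi proved this for a two-level network by multiplying integer vectors by a generator matrix and tuning three parameters to keep the products in range.

We give a simpler proof: label the neurons, and store the states in which equal labels carry equal values. The count, the ranks and the weights can then be read off directly. The proof covers all feasible local and global dimensions and gives the largest possible number of patterns. A second short construction adds guaranteed correction of one error per block, at any rate below one.
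\end{abstract}

\section{Introduction}
An associative memory stores patterns as stable states of a network of neurons. Its capacity depends on which patterns it must accept. A Hopfield network of $n$ neurons holds on the order of $n/\log n$ random patterns \cite{hopfield,mceliece}. Patterns that obey linear constraints, as codewords do, can be stored in far greater numbers \cite{KSS}.

Salavati and Karbasi \cite{SK} introduced a network that checks such constraints at two levels, first inside blocks and then on the whole pattern. We take their capacity theorem \cite[Theorem 3]{SK} as the main result of that paper. It reads as follows.
\begin{quote}
For an integer $k_g=rn$ with $0<r<1$, the two-level network can memorize some set of $C=a^{rn}$ patterns, $a>1$, that has rank $k_g$ and entries in $\{0,\dots,S-1\}$.
\end{quote}

The work in the known proof goes into preventing sums of integers from exceeding $S-1$. We avoid it by copying values and never adding them. What remains is to count labels, and the result is $a=S$, which is optimal.

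Section~\ref{sec:form} describes the model and earlier work. Section~\ref{sec:cap} contains the entire proof of the capacity theorem. The next two sections are supplements on which that proof does not depend. They show that the capacity remains exponential if the network must also correct errors (Section~\ref{sec:err}), and that weights can be learned from the patterns (Section~\ref{sec:learn}). Section~\ref{sec:future} lists open questions. No result of \cite{SK} is used.

\section{Problem Formulation}\label{sec:form}
There are $n=Lb$ pattern neurons, divided into $L$ blocks of size $b$. Each takes values in $\mc S=\{0,\dots,S-1\}$, where $S\ge2$. We identify a set of $C$ distinct patterns with the $C\times n$ matrix $\mc X$ that has them as rows. Its rank is $k_g$. The \emph{local rank} of a block is the rank of the $b$ columns of that block.

Block $\ell$ has a local weight matrix $W_\ell$ with $b$ columns, and there is a global weight matrix $W_g$ with $n$ columns. Each row is a constraint neuron. For a weight matrix $W$, one round of the recall rule \cite[Algorithm 2]{SK} computes
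\begin{equation}\label{eq:recall}
y_i=-\sgn\big((Wx)_i\big),\qquad
g_j=\frac{\sum_i W_{ij}y_i}{\sum_i|W_{ij}|},
\end{equation}
and adds $\sgn(g_j)$ to $x_j$ whenever $|g_j|$ exceeds a threshold $\varphi\ge0$. A neuron without links keeps its value. The local networks run for $t_{\max}$ rounds, and then the global network does the same.

In \cite{SK}, memorized patterns are those made stable by weights orthogonal to them. We also ask that the weights single them out. Writing $x^{(\ell)}$ for the part of $x$ in block $\ell$, we say that the network \emph{memorizes} $\mc X$ if
\begin{enumerate}
\item $W_\ell\,x^{(\ell)}=0$ for all $x\in\mc X$ and all $\ell$;
\item $\mc X=\{x\in\mc S^n: W_g\,x=0\}$.
\end{enumerate}
Every pattern then gives $y=0$ in \eqref{eq:recall} at both levels, so it is a stable state.

\subsection{Related Works}
Kumar, Salavati and Shokrollahi \cite{KSS} obtained exponential capacity from linear constraints on a given expander graph. The proof in \cite{SK} starts from the patterns instead. It posits a matrix $G$ of rank $k_g$ with a prescribed block structure, entries in $\{0,\dots,\gamma-1\}$ and at most $d^*$ non-zero entries per column. The patterns are the products $uG$ with $u\in\{0,\dots,\upsilon-1\}^{k_g}$, where $\gamma,\upsilon\ge2$. They are in range provided that
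\begin{equation}\label{eq:overflow}
d^*(\gamma-1)(\upsilon-1)\le S-1.
\end{equation}
This is the simplest earlier proof that we know. It is used again in \cite{SKS,coupled}, and versions of the theorem appear in \cite{conv,noise}.

Other exponential bounds come from random sparse constraints, as in the work of Mazumdar and Rawat \cite{MR} and of Chaudhuri and Fiete \cite{CF}. These concern different networks. They tolerate much more noise than ours, through an analysis of expander graphs.

Our ingredients are classical. The patterns of Section~\ref{sec:cap} form a direct sum of repetition codes. Gaining capacity from independent groups of neurons goes back at least to Venkatesh \cite{venkatesh}. Section~\ref{sec:err} uses the row and column checks of Elias's product codes \cite{elias}. Its tiles are, up to signs, the adjacent $2\times2$ moves on contingency tables \cite{DES}.

\section{Pattern Retrieval Capacity}\label{sec:cap}
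The next theorem lets us prescribe the local rank as well as the global one.

\begin{theorem}\label{thm:cap}
Let $k,k_g$ be integers with $1\le k\le b$ and $k\le k_g\le Lk$. The two-level network memorizes a set $\mc X\subseteq\mc S^n$ of exactly $S^{k_g}$ patterns, of rank $k_g$ and of local rank $k$ in every block. It uses $b-k$ constraints per block and $n-k_g$ global constraints, each with two non-zero weights.
\end{theorem}

\begin{proof}
Deal the labels $1,\dots,k_g$ to the blocks in cyclic order, $k$ consecutive labels to each. A block gets $k$ different labels because $k\le k_g$, and every label is dealt because $k_g\le Lk$. In each block, give every neuron one of the block's labels, using all $k$ of them. Let $\mc X$ consist of the states in which neurons with equal labels have equal values.

A pattern is a free choice of one value per label, so there are $S^{k_g}$ patterns. Columns of $\mc X$ with the same label coincide. Columns with distinct labels are linearly independent, since the indicator vector of each label is a row of $\mc X$. Thus the rank of a set of columns is its number of labels: $k_g$ in all, and $k$ in a block.

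For each neuron $j$ that is not the first with its label, impose $x_j-x_i=0$, where $i$ is the previous neuron with that label. These $n-k_g$ constraints define $\mc X$, and we take them as $W_g$. The same rule, applied inside block $\ell$, gives $b-k$ constraints that hold on $\mc X$, and we take them as $W_\ell$.
\end{proof}

To obtain the theorem of \cite{SK} for a given $k_g=rn$, put $k=\lceil k_g/L\rceil$. The hypotheses hold, and $C=S^{rn}$.

\subsection{Some remarks}\label{sec:remarks}
\emph{No feasible dimensions are missed.} If all local ranks equal $k$, then necessarily $k\le b$ and $k\le k_g\le Lk$. The proof in \cite{SK} asks for $k<b$, so that every block has a constraint. This forces $k_g\le n-L$, and throughout that range our choice $k=\lceil k_g/L\rceil$ is less than $b$. Theorem~\ref{thm:cap} also covers every case with $k_g<Lk$, in which the second level imposes constraints that the first does not.

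\emph{The base $a=S$ is optimal.} In any $\mc X$ of rank $k_g$, some $k_g$ basis columns determine all the others. This gives the standard bound $C\le S^{k_g}$.

\emph{Only copying attains the optimum.} If $C=S^{k_g}$, the basis columns take every value in $\mc S^{k_g}$. Write any other column as a combination $\sum_i c_ix_i$ of them. Evaluation at the unit vectors shows that the $c_i$ are non-negative integers. Evaluation at $(S-1,\dots,S-1)$ shows that $\sum_ic_i\le1$. So the column is zero or a copy of a basis column.

\subsection{Comparison with Previous Work}
In the language of \cite{SK}, our patterns come from a matrix $G$ with a single $1$ in each column. They are thus an extreme member of the family allowed there. The simplification is that the family is not needed: the parameters $\gamma,\upsilon,d^*$ and the estimate behind \eqref{eq:overflow} disappear. The labels also supply two things that the earlier proof leaves to the reader, namely the existence of a suitable $G$ and the weights. Table~\ref{tab} summarizes the differences.

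\begin{table}[h]
\centering
\caption{The two proofs of the capacity theorem}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & Proof in \cite{SK} & Theorem~\ref{thm:cap}\\ \hline
Auxiliary parameters & $\gamma,\upsilon,d^*$ & none\\ \hline
Entries in range & by inequality \eqref{eq:overflow} & by definition\\ \hline
Ranks & assumed of $G$ & number of labels\\ \hline
Weights & not exhibited & $x_j-x_i$\\ \hline
Base $a$ & $\upsilon\le S$ & $S$\\ \hline
\end{tabular}
\end{table}

\section{Error Correction}\label{sec:err}
Neither the capacity proof in \cite{SK} nor Theorem~\ref{thm:cap} gives a guarantee against noise, and at the optimal base such a guarantee is impossible for $r>1/3$. Indeed, by Section~\ref{sec:remarks}, some basis column then has at most one copy. Two patterns therefore differ in at most two places, so no rule corrects all single errors. With a smaller base, the guarantee is available at every rate.

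\begin{theorem}\label{thm:err}
Let $q=\lfloor\sqrt b\rfloor$ and $1\le k_g\le L(q-1)^2$. The two-level network memorizes a set $\mc X\subseteq\mc S^n$ of at least $S^{k_g/4}$ patterns, of rank $k_g$ and with local ranks less than $b$. If $1/2\le\varphi<1$ and $t_{\max}\ge S-1$, it recovers each pattern from every query in $\mc S^n$ that has at most one wrong entry per block.
\end{theorem}

\begin{proof}
Write each block row by row in an array of width $q$; the last row may be short. A \emph{tile} is the indicator vector of a $2\times2$ square of adjacent cells. Each block has at least $(q-1)^2$ tiles. Choose any $k_g$ tiles, let $V$ be their real span, and put $\mc X=V\cap\mc S^n$.

The chosen tiles lie in $\mc X$. They are independent because their first non-zero positions differ, so the rank is $k_g$. Sort them into four classes by the parities of the row and column of their top left cell. Tiles in one class are disjoint, and some class has at least $k_g/4$ members. Giving each of these an arbitrary value in $\mc S$ yields at least $S^{k_g/4}$ patterns.

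In each block, constrain the alternating sum of every row and of every column to be zero. A tile meets a row or column in two adjacent cells or not at all, so these constraints hold on $V$. In particular the local ranks are less than $b$. Let $W_g$ be any matrix with kernel $V$. Then $\mc X$ is memorized.

Suppose that neuron $j$ is off by $z\ne0$ and the rest of its block is correct. The violated local constraints are exactly the row and the column of $j$, and \eqref{eq:recall} gives $g_j=-\sgn(z)$. Any other neuron $i$ of the block has two links of weight $\pm1$, at most one of which leads to a violated constraint. Hence $|g_i|\le1/2$. So only $j$ moves, by one step toward its correct value. After $|z|\le S-1$ rounds the block is correct and stays so. The global network then receives the stored pattern and leaves it unchanged.
\end{proof}

For $k_g=rn$, the hypothesis holds once $b\ge4/(1-\sqrt r)^2$, since then $q-1\ge\sqrt b-2\ge\sqrt{rb}$. We get $C=a^{rn}$ with $a\ge S^{1/4}$. The idea of the last paragraph, that a correct neuron shares only part of its neighborhood with the faulty one, is that of \cite[Theorem 2]{SK}. The array makes it hold with certainty.

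\begin{rem}
Condition \eqref{eq:overflow} cannot give Theorem~\ref{thm:err}. For $S=3$ it allows at most $2n$ non-zero entries in $G$. If $r>2/3$, some row of $G$ is then a non-zero pattern that differs from the zero pattern in at most two places.
\end{rem}

\section{Learning Algorithm}\label{sec:learn}
So far we have specified the weights directly. Weights that memorize the patterns can also be obtained as limits of the learning rule \cite[Algorithm 1]{SK}. Put $A=\mc X^\top\mc X/\|\mc X\|_2^2$. With a constant step $\alpha$ and parameters $\delta,\epsilon>0$, the rule is
\begin{align*}
w(t+1)&=\eta_t\big((1+2\lambda_t)w(t)-2\alpha Aw(t)\big),\\
\lambda_{t+1}&=\max\big\{0,\ \lambda_t+\delta(\epsilon-\|w(t)\|_2^2)\big\},
\end{align*}
where $\eta_t$ sets to zero all entries of modulus at most $\theta_t$. Let $V$ be the row space of $\mc X$, and $P$ the orthogonal projection onto $V^\perp$. The following is the usual argument for gradient descent with summable errors.

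\begin{theorem}\label{thm:learn}
Let $0<\alpha<1$ and $\lambda_0=0$, and suppose that
\[
\Theta:=\sqrt n\sum_{t\ge0}\theta_t\le\|Pw(0)\|_2-\sqrt\epsilon .
\]
Then $w(t)$ converges to a non-zero vector of $V^\perp$ within distance $\Theta$ of $Pw(0)$.
\end{theorem}

\begin{proof}
As long as $\lambda_t=0$, we have $w(t+1)=(I-2\alpha A)w(t)+e_t$ with $\|e_t\|_2\le\sqrt n\,\theta_t$. Since $PA=0$, the projection $Pw(t)$ travels a total distance of at most $\Theta$. Hence $\|w(t)\|_2^2\ge\epsilon$, and by induction $\lambda_t=0$ for all $t$. So $Pw(t)$ converges to a non-zero vector within $\Theta$ of $Pw(0)$. On $V$ the symmetric matrix $A$ has its eigenvalues in $(0,1]$, so $I-2\alpha A$ is a strict contraction there. As $e_t\to0$, the component of $w(t)$ in $V$ tends to zero.
\end{proof}

Run the rule from each standard basis vector that is not in $V$. The projections of these vectors span $V^\perp$, so the limits do too when $\epsilon$ and $\Theta$ are small enough. They form a valid $W_g$, and the same procedure on each block gives valid $W_\ell$. In Theorem~\ref{thm:err} the local weights do not depend on the data, so only $W_g$ has to be learned and the error guarantee is kept.

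\begin{rem}
Theorem 1 of \cite{SK} asserts that a suitable step decreases $\|\mc Xw(t)\|_{\max}$ in every iteration. This fails as stated. Let $\mc X$ have rows $(1,0,0,0)$, $(1,1,0,0)$ and $(1,0,1,0)$. Take $w(0)=(2,-3,-3,3)$, $\lambda_0=0$, $\epsilon\le9$ and all $\theta_t<2$. The fourth weight never changes, so $\lambda_t=0$ throughout. We have $\mc Xw(0)=(2,-1,-1)$, and the first entry of $Aw(0)$ is zero. Whatever the step, the first entry of $\mc Xw(1)$ is still $2$.
\end{rem}

\section{Future Works}\label{sec:future}
Theorem~\ref{thm:cap} determines the capacity at a given rank when only stability is required. If single errors must be corrected, the best base for large blocks lies between $S^{1/4}$ and $S$, and we have not determined it. Also, in Theorem~\ref{thm:err} all corrections take place at the first level. It would be useful to have an equally short construction in which the second level provably repairs blocks that contain several errors.

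\end{document}
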